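# Generalizability of Neural Networks Minimizing Empirical Risk: A Proof by One Inequality Between Maxima

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Miao, Zhu, Gao and Zhang bound the population accuracy of two-layer networks that minimize the empirical risk in terms of the width needed to express the data distribution. We give a short, self-contained proof of their bound, with explicit constants and better dependence on the dimension and the confidence level. The passage from the sample to the distribution rests on one inequality between maxima, applied once to each training point. It needs no ghost sample, symmetrization, McDiarmid inequality, ramp loss or Sauer lemma. The original proof also uses an unstated property of the activation function. We work under a weaker condition, and show by an example that the printed statement is false without one.

## 1 Introduction

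A basic question in learning theory is why a network with many more parameters than training points can classify new data correctly. Yu et al. (2025) answer it for two-layer networks with parameters in $[-1,1]$ and an $L_p$-Lipschitz activation $\sigma$. Suppose that a network of width $W_0$ classifies a distribution $\mathcal D$ on $[0,1]^n\times\{-1,1\}$ with margin $c$. Their main theorem (Theorem 4.4) concerns any width $W\ge W_0+1$ and $N$ samples. It states that, with probability at least $1-\delta$, every minimizer $F$ of the empirical logistic risk has accuracy

$$
A_{\mathcal D}(F)\ge 1-O\left(\frac{W_0}{cW}+\frac{nL_p(W_0+c)\sqrt{\log(4n)}}{c\sqrt N}+\sqrt{\frac{\ln(2/\delta)}{N}}\right).\tag{1}
$$

It is easy to show that a minimizer has a large margin on most of the sample. The difficulty is to transfer this to $\mathcal D$, and the original proof imports two theorems on Rademacher complexity to do so. We make the transfer directly and prove every lemma that we use.

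**Theorem 1.1 (Informal, Theorem 4.2 and Corollary 4.3).** *Bound (1) holds, without the factor $\sqrt{\log(4n)}$, for every Lipschitz activation that is not identically zero on $[-1,1]$. The implied constant depends only on $\max_{[-1,1]}|\sigma|$. It is absolute for ReLU and in every other case covered by the original proof.*

The condition on $\sigma$ is not printed in the original theorem. However, its proof replaces the output bias $b_0$ by the neuron $\mathrm{Sgn}(b_0)\,\sigma(|b_0|)$. This is an identity for ReLU but not for general $\sigma$, and no other argument can close the gap.

**Theorem 1.2 (Informal, Proposition 5.1).** *There is a $1$-Lipschitz activation, vanishing on $[-1,1]$, for which (1) is false whatever the implied constant.*

## 2 Related Work

**Margin bounds.** Bounds that depend on the size of the weights rather than their number go back to Bartlett (1998). Their Rademacher form is due to Koltchinskii and Panchenko (2002) and Bartlett and Mendelson (2002); see also Mohri et al. (2018). Our Lemma A.1 is a bound of this known kind, and our contribution is its proof. Recently, Høgsgaard (2026) and Hanneke and Kontorovich (2026) obtained sharp margin bounds, for voting classifiers and support vector machines respectively. They count ghost samples that are entirely misclassified.

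**Borrowed techniques.** Copying a small network to enlarge its margin, and then counting the training points of small margin, are steps of Yu et al. (2025). Lemma A.2 is the standard estimate for one neuron. It uses the contraction principle of Ledoux and Talagrand (1991), proved one coordinate at a time as in Meir and Zhang (2003). That proof is also the model for our inequality (3). Iterating conditional exponential moments is the classical martingale method (McDiarmid, 1989). Our potential, in which unseen points carry random signs, resembles the random playout relaxations of Rakhlin, Shamir and Sridharan (2012). We do not know of an earlier derivation of a margin bound from (3).

## 3 Notation

Throughout, $\xi,\xi_1,\xi_2,\dots$ are independent uniform signs, independent of the data.

### 3.1 Neural network

Let $\sigma:\mathbb R\to\mathbb R$ be $L_p$-Lipschitz, and put $\mu=\max_{|t|\le1}|\sigma(t)|$. For $W\ge1$, the class $\mathbf H^\sigma_W(n)$ consists of the functions

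$$
F(x)=\sum_{j=1}^W a_j\,\sigma(w_j\cdot x+b_j)+b_0
$$

whose scalar parameters all lie in $[-1,1]$. We call $b_0$ the output bias.

### 3.2 Data distribution

Let $\mathcal D$ be a distribution on $Z=[0,1]^n\times\{-1,1\}$. The accuracy of $F$ is $A_{\mathcal D}(F)=\mathbb P(\mathrm{Sgn}\,F(x)=y)$, so $A_{\mathcal D}(F)\ge1-\mathbb P(yF(x)\le0)$. Yu et al. also assume that the two classes are a positive distance apart. We will not use this assumption.

### 3.3 Empirical risk

The empirical risk of $F$ on a sample $\mathcal D_{tr}=((x_i,y_i))_{i=1}^N\sim\mathcal D^N$ is $\sum_i\ln(1+e^{-y_iF(x_i)})$. Its minimizers in $\mathbf H^\sigma_W(n)$ form the set $\mathbf M^\sigma_W(\mathcal D_{tr},n)$.

## 4 Generalization from Expressive Ability

Section 4.1 states the bound, Section 4.2 extends it to approximate minimizers, and Section 4.3 compares the proof with earlier ones.

### 4.1 An Explicit Lower Bound for Accuracy

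**Definition 4.1.** A network $F_0$ *expresses $\mathcal D$ with confidence* $c>0$ if $yF_0(x)\ge c$ almost surely.

The following theorem is proved in Appendix A.

**Theorem 4.2.** *Let $F_0\in\mathbf H^\sigma_{W_0}(n)$ express $\mathcal D$ with confidence $c$. Let $k\ge0$ be an integer such that the output bias of $F_0$ satisfies $|b_0|\le k\mu$, and put $W_1=W_0+k$. Let $W\ge W_0$, $N\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $F\in\mathbf M^\sigma_W(\mathcal D_{tr},n)$ satisfies*

$$
A_{\mathcal D}(F)\ge1-4e^{-cW/(4W_1)}-\frac{24(n+1)L_pW_1+4c}{c\sqrt N}-\frac{2\ln(1/\delta)}{N}.\tag{2}
$$

**Proof Idea.** Consider only the networks with population error at least $\epsilon$. Give each a score, and deduct one point whenever its margin on a training point is small. The current leader misclassifies the next point with probability at least $\epsilon$. When it does, either the top score falls by one, or a rival with a large margin at that point takes the lead. In the second case the two networks differ widely at that point, and this is charged to the Rademacher complexity. The complexity is of order $\sqrt N$, while there are about $\epsilon N$ such occasions. So every inaccurate network has a small margin on many training points, whereas a minimizer has a small margin on few.

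**Corollary 4.3 (the theorem of Yu et al.).** *If $|b_0|\le\mu$, then (1) holds with an absolute constant. For every $\sigma$ with $\mu>0$, it holds with a constant depending only on $\mu$.*

*Proof.* Take $k=1$ in the first case and $k=\lceil1/\mu\rceil$ in the second. In (2), use $W_1\le(k+1)W_0$ and $e^{-t}\le1/t$. The term $4/\sqrt N$ is $O(\sqrt{\ln(2/\delta)/N})$. So is the last term, unless it exceeds $1$, in which case (1) is trivial. ∎

The first case includes every $\sigma$ with $\mu\ge1$, such as ReLU and $\sin(\pi t)$. It also includes every instance of the identity $b_0=\mathrm{Sgn}(b_0)\sigma(|b_0|)$ used in the original proof. For tanh, the sigmoid and GELU, one can take $k=2$. Exponential decay in $W$ already appears at an intermediate step of the original proof.

### 4.2 Networks That Approximately Minimize the Risk

For $q\ge1$, a *$q$-approximation* is a network in $\mathbf H^\sigma_W(n)$ whose empirical risk is at most $q$ times the minimum. Appendix A treats these networks at the same time. This recovers Theorem 4.8 of Yu et al. as in Corollary 4.3.

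**Theorem 4.4.** *Fix $q\ge1$. In the setting of Theorem 4.2, with probability at least $1-\delta$, every $q$-approximation satisfies (2) with the exponential term multiplied by $q$.*

### 4.3 Comparison with Earlier Proofs

Each route below needs the copying step and a complexity estimate such as Lemma A.2. They differ in how they pass from the sample to the distribution.

**Comparison with the original proof.** Yu et al. clamp the network and rewrite the result as a network of depth three. They compute its layer norms and quote a Rademacher bound for multilayer networks. They then quote the Rademacher generalization theorem and convert an expected margin into an accuracy. None of these steps occurs here.

**Comparison with the classical margin bound.** The original proof can be shortened by quoting Koltchinskii and Panchenko (2002), but the work then lies in the quoted result. Its textbook proof uses a ramp loss, Hoeffding's lemma, the martingale induction behind McDiarmid's inequality, symmetrization with a ghost sample, and a contraction to remove the ramp. Lemma A.1 keeps only one induction. Hoeffding's lemma becomes the estimate $e^x\le1+x/2$ on $[-1,0]$. The ramp, the symmetrization and that contraction are together replaced by (3), which is checked in two cases.

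**Comparison with the counting proof.** Høgsgaard (2026) uses a ghost sample, exchangeability, a shattering argument, Sauer's lemma and binomial estimates. His theorem has a better rate in $N$. It assumes that no training point has a small margin, so a further step would be needed to apply it here. Lemma A.1 allows such points from the start.

## 5 A Condition on the Activation Is Necessary

If $\sigma$ vanishes on $[-1,1]$, then $|F(0)|\le1$ at every width, so a wide network need not be able to rescale a narrow one. The next result, proved in Appendix B, shows that this can defeat (1).

**Proposition 5.1.** *Let $\sigma(t)=e^{-1/(t-1)}$ for $t>1$ and $\sigma(t)=0$ otherwise. For every $K\ge4$ and all sufficiently large $W$, there is a distribution $\mathcal D$ on two distinct labeled points of $[0,1]$ with the following properties.*

*(1) A network in $\mathbf H^\sigma_1(1)$ expresses $\mathcal D$ with confidence $c=K/(4W)$.*

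*(2) With probability tending to $1$ as $N\to\infty$, every $F\in\mathbf M^\sigma_W(\mathcal D_{tr},1)$ has $A_{\mathcal D}(F)\le0.99$.*

This activation is $1$-Lipschitz, since $0\le\sigma'\le4/e^2$. With $\delta=1/2$ and $N\to\infty$, bound (1) would give accuracy $1-O(1/K)$. This contradicts the proposition when $K$ is large.

## 6 Conclusion

The accuracy bound of Yu et al. follows from copying a network, estimating one neuron, and applying inequality (3) at each training point. The same argument covers approximate minimizers.

**Limitation and future work.** We do not claim that the rate $N^{-1/2}$ is optimal. We also do not determine which activations vanishing on $[-1,1]$ satisfy (1). For those activations, Theorem 4.2 applies only when $b_0=0$.

## References

- P. L. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Trans. Inform. Theory* 44, 1998.
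- P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR* 3, 2002.
- S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.
- M. M. Høgsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.
- V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Ann. Statist.* 30, 2002.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR* 4, 2003.
- M. Mohri, A. Rostamizadeh and A. Talwalkar. *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.
- A. Rakhlin, O. Shamir and K. Sridharan. Relax and randomize: from value to algorithms. *NeurIPS*, 2012.
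- L. Yu, Y. Miao, Y. Zhu, X.-S. Gao and L. Zhang. Generalizability of neural networks minimizing empirical risk based on expressive ability. *ICLR*, 2025. arXiv:2503.04111.

## Appendix A. Proof of Theorems 4.2 and 4.4

### A.1 Preparatory results

**Lemma A.1.** *Let $\mathcal G$ be a nonempty, uniformly bounded set of continuous functions on $Z$. Let $z,z_1,\dots,z_N$ be independent with law $\mathcal D$, and suppose that $\mathbb E\sup_{f\in\mathcal G}\sum_i\xi_if(z_i)\le R$. For $\epsilon>0$ and $r\ge0$, the probability that some $f\in\mathcal G$ satisfies both*

$$
\mathbb P_z(f(z)\le0)\ge\epsilon\qquad\text{and}\qquad|\{i:f(z_i)\le1\}|\le r
$$

*is at most $e^{r+R-\epsilon N/2}$.*

*Proof.* Discard the functions that fail the first condition, and assume that some remain. We may take $\mathcal G$ finite. Indeed, the second condition is open in the supremum norm, so a countable dense subset of $\mathcal G$ gives the same event, and this is an increasing union of the events for finite subsets.

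**Part one: one point.** Put $I_z(f)=\mathbf 1\{f(z)\le1\}$. Let $u:\mathcal G\to\mathbb R$ be arbitrary, and let $g$ maximize $u$. For every $z$,

$$
\max u+\max(u-I_z)+\mathbf 1\{g(z)\le0\}\ \le\ \max_f\big(u(f)+f(z)\big)+\max_f\big(u(f)-f(z)\big).\tag{3}
$$

To see this, let $h$ maximize $u-I_z$. The left side equals $u(g)+u(h)+\mathbf 1\{g(z)\le0\}-\mathbf 1\{h(z)\le1\}$.

- If $g(z)\le0$ and $h(z)>1$, take $f=h$ in the first maximum on the right and $f=g$ in the second.
- Otherwise the left side is at most $2u(g)$. Take $f=g$ in both.

Since $g$ does not depend on $z$, averaging (3) gives

$$
\tfrac12\max u+\tfrac12\,\mathbb E_z\max(u-I_z)\ \le\ \mathbb E_{z,\xi}\max_f\big(u(f)+\xi f(z)\big)-\tfrac\epsilon2.\tag{4}
$$

**Part two: $N$ points.** Write $\mathbb E_t$ for expectation given $z_1,\dots,z_t$, and put

$$
\Phi_t=\mathbb E_t\max_f\Big(-\sum_{i\le t}I_{z_i}(f)+\sum_{i>t}\xi_if(z_i)\Big),\qquad 0\le t\le N.
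$$

Fix $t\ge1$. Let $u(f)$ be the expression in parentheses with its $t$-th term omitted. It does not involve $(z_t,\xi_t)$. Hence $a:=\mathbb E_{t-1}\max u$ equals $\mathbb E_t\max u$, and $-1\le\Phi_t-a\le0$. Using $e^x\le1+x/2$ on $[-1,0]$, then $1+x\le e^x$, and then (4), we get

$$
\mathbb E_{t-1}e^{\Phi_t}\le e^a\Big(1+\frac{\mathbb E_{t-1}\Phi_t-a}{2}\Big)\le\exp\Big(\frac{a+\mathbb E_{t-1}\Phi_t}{2}\Big)\le e^{\Phi_{t-1}-\epsilon/2}.
$$

Since $\Phi_0\le R$, it follows that $\mathbb Ee^{\Phi_N}\le e^{R-\epsilon N/2}$. The event in the lemma is $\{\Phi_N\ge-r\}$, so Markov's inequality finishes the proof. ∎

**Lemma A.2.** *Let $\rho$ be $L_p$-Lipschitz with $\rho(0)=0$, and let $v_1,\dots,v_N\in[0,1]^{n+1}$. Then*

$$
\mathbb E\max_{w\in[-1,1]^{n+1}}\Big|\sum_i\xi_i\,\rho(w\cdot v_i)\Big|\le2(n+1)L_p\sqrt N.
$$

*Proof.* For any vector $v$ and any continuous function $u$ of $w$,

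$$
\begin{aligned}
2\,\mathbb E_\xi\max_w\big(u(w)+\xi\rho(w\cdot v)\big)&\le\max_{w,w'}\big(u(w)+u(w')+L_p|w\cdot v-w'\cdot v|\big)\\
&=2\,\mathbb E_\xi\max_w\big(u(w)+\xi L_p\,w\cdot v\big).
\end{aligned}
$$

The equality holds because the symmetry between $w$ and $w'$ lets us drop the absolute value. Apply this to each $i$ in turn, with the other signs fixed:

$$
\mathbb E\max_w\sum_i\xi_i\rho(w\cdot v_i)\le L_p\,\mathbb E\Big\|\sum_i\xi_iv_i\Big\|_1\le(n+1)L_p\sqrt N.
$$

The last step holds because each coordinate of $\sum_i\xi_iv_i$ has second moment at most $N$. Finally, $S(w)=\sum_i\xi_i\rho(w\cdot v_i)$ vanishes at $w=0$. Hence $\max|S|\le\max S+\max(-S)$, and the two terms have the same law. ∎

### A.2 Proof of the theorems

Theorem 4.2 is the case $q=1$ of Theorem 4.4. Put $\theta=cW/(4W_1)$ and $B=(n+1)L_pW$.

**Part one: almost surely, every $q$-approximation $F$ has $y_iF(x_i)\le\theta$ for at most $r=2qNe^{-\theta}$ indices $i$.**

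Choose $b\in[-1,1]$ with $|\sigma(b)|=\mu$. Since $|b_0|\le k\mu$, the output bias of $F_0$ is a sum of $k$ constant neurons $a\,\sigma(b)$ with $|a|\le1$. So $F_0$ is a sum of $W_1$ neurons.

Let $m=\max(1,\lfloor W/W_1\rfloor)$, so that $m\ge W/(2W_1)$. Then $mF_0\in\mathbf H^\sigma_W(n)$: use $F_0$ itself if $m=1$, and $m$ copies of these neurons otherwise, padding with zero neurons. Its margin is almost surely at least $mc\ge2\theta$. Therefore $F$ has empirical risk at most $qNe^{-2\theta}$. Each index with $y_iF(x_i)\le\theta$ contributes at least $\ln(1+e^{-\theta})\ge e^{-\theta}/2$ to this risk, which proves the claim.

**Part two: every network with at most $r$ such indices is accurate.**

Put $\rho=\sigma-\sigma(0)$. Each $F\in\mathbf H^\sigma_W(n)$ has the form $\beta+G$, where $\beta$ is a constant and

$$
G(x)=\sum_{j=1}^Wa_j\,\rho(w_j\cdot x+b_j),\qquad|G|\le B\ \text{ on }[0,1]^n.
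$$

If $|\beta|>B+2\theta$, move $\beta$ to the nearer of $\pm(B+2\theta)$. Before and after the move, $F$ has the sign of $\beta$ and $|F|\ge2\theta$ everywhere on the cube. So the sets $\{yF(x)\le0\}$ and $\{yF(x)\le\theta\}$ do not change.

It therefore suffices to apply Lemma A.1 to the class $\mathcal G$ of functions $f(x,y)=y(\beta+G(x))/\theta$ with $|\beta|\le B+2\theta$. Given the sample, the products $\xi_iy_i$ are independent uniform signs. By $\mathbb E|\sum_i\xi_i|\le\sqrt N$ and Lemma A.2 with $v_i=(x_i,1)$,

$$
\mathbb E\sup_{f\in\mathcal G}\sum_i\xi_if(x_i,y_i)\le\frac{(B+2\theta)\sqrt N+2B\sqrt N}{\theta}=\Big(\frac{12(n+1)L_pW_1}{c}+2\Big)\sqrt N=:R.
$$

Take $\epsilon=2\big(r+R+\ln(1/\delta)\big)/N$. By Lemma A.1 and Part one, with probability at least $1-\delta$, every $q$-approximation satisfies

$$
1-A_{\mathcal D}(F)\le\mathbb P(yF(x)\le0)<\epsilon=4qe^{-\theta}+\frac{24(n+1)L_pW_1+4c}{c\sqrt N}+\frac{2\ln(1/\delta)}N.\qquad∎
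$$

## Appendix B. Proof of Proposition 5.1

This appendix is not used in the proof of the theorems. Fix $K\ge4$, and for large $W$ put

$$
\alpha=K/W,\qquad m=\ln(1/\alpha),\qquad x_-=\frac1m,\qquad x_+=\frac1{m+\ln2}.
$$

Then $\sigma(1+x_-)=\alpha$ and $\sigma(1+x_+)=\alpha/2$. Let $\mathcal D$ give mass $0.99$ to $(x_-,-1)$ and mass $0.01$ to $(x_+,1)$. The network $3\alpha/4-\sigma(x+1)$ expresses $\mathcal D$ with confidence $\alpha/4$, which is the first assertion.

**Part one: for large $W$, every $F\in\mathbf H^\sigma_W(1)$ satisfies $2F(x_+)-F(x_-)\le2$.**

We claim that $2\sigma(wx_++b)-\sigma(wx_-+b)=o(\alpha)$ as $W\to\infty$, uniformly in $w,b\in[-1,1]$. Both terms vanish if $w\le0$. If $w>0$, put $t_\pm=wx_\pm+b-1$, so that $t_+\le t_-\le w/m\le1/m$.

- If $t_-\le1/(m+\sqrt m)$, both values of $\sigma$ are at most $\alpha e^{-\sqrt m}$.
- Otherwise $w=1+o(1)$ and $mt_-=1+o(1)$. Since $t_--t_+=w\ln2/(m(m+\ln2))$, we get $mt_+=1+o(1)$ and $1/t_+-1/t_-=\ln2+o(1)$. Hence $2\sigma(1+t_+)=(1+o(1))\,\sigma(1+t_-)$, where $\sigma(1+t_-)\le\alpha$.

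This proves the claim. Summing over the neurons and adding the output bias gives $2F(x_+)-F(x_-)\le1+W\cdot o(K/W)=1+o(1)$.

**Part two: every minimizer misclassifies $x_+$.**

With probability tending to $1$ as $N\to\infty$, at most $2\%$ of the training points equal $x_+$. Assume that this holds.

If $F(x_+)\ge0$, Part one gives $F(x_-)\ge-2$. The empirical risk of $F$ is then at least $0.98N\ln(1+e^{-2})>0.12N$.

On the other hand, the network made of $W$ copies of $-(4/K)\sigma(x+1)$ takes the value $-4$ at $x_-$ and $-2$ at $x_+$. Its empirical risk is at most

$$
N\ln(1+e^{-4})+0.02N\ln(1+e^2)<0.07N.
$$

So every minimizer has $F(x_+)<0$, and its accuracy is at most $0.99$. ∎
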